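# Bottlenecks Determine the Expressiveness of Tail-Adaptive Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-adaptive normalizing flows model heavy-tailed data by transforming independent Student-$t$ and Gaussian variables. Existing theory describes which tails these flows preserve. We determine which joint distributions they can produce. For a density $p$, let $h(x)$ be the highest density level at which $x$ is connected to the origin. Suppose that $p$ is smooth with bounded score and that the base has a unique heaviest marginal, of tail index $\nu$. We prove that a Lipschitz diffeomorphism carries the base exactly onto $p$ if and only if $\mathbb P(h(\mathbf x)\le t)=O(t^{\nu/(1+\nu)})$. If several marginals are heaviest, the condition remains sufficient and is necessary up to a logarithm. The target therefore has a critical base index, which in general is not a marginal tail index. We compute it for Gaussian and $t$-copulas. For targets without deep density valleys, we show that $1/\nu>\sum_j1/\alpha_j$ suffices under every dependence structure, where the $\alpha_j$ are the marginal tail indices, and that this rule is sharp.

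## 1. Introduction

Floods, financial losses and insurance claims are often extreme in several coordinates at once. A generative model for such data needs the right joint tails as well as the right marginals.

For Normalizing Flows (NFs), the tails are constrained by the base distribution. Jaini et al. (2020) showed that common flows cannot turn a light-tailed base into a heavy-tailed target. Laszkiewicz et al. (2022) and Liang et al. (2022) therefore give each base coordinate its own tail index. The marginal tail-adaptive flow (mTAF) of Laszkiewicz et al. copies these indices from the marginals of the data and keeps the base coordinates independent. They leave tail dependence to future work. This raises a basic question: **which joint distributions can a flow with such a base represent, and how should the base be chosen?**

**Contributions.** First, we find an obstruction that applies to every Lipschitz flow and to every flow with bounded Jacobian determinant, at any depth (Proposition 3.2). Second, we prove that it is the only obstruction to a Lipschitz flow (Theorem 3.3). This is our main result. It needs no symmetry, convexity or regular variation of the target, which may have infinitely many modes, and the map it produces is a smooth bijection of $\mathbb R^D$. Third, we derive a sharp rule for choosing the base from marginal information (Corollary 3.5). Lastly, we compute the critical index of Gaussian and $t$-copula models (Theorem 4.1). It follows that mTAF cannot represent a Gaussian copula model with two correlated heaviest marginals, even when its tail indices are exactly right.

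**Notational Conventions.** Random variables are bold. The base $\mathbf z$ and the target $\mathbf x$ take values in $\mathbb R^D$, $D\ge2$, and have continuous positive densities $q$ and $p$. The *score* is $\nabla\log p$. Smooth means $C^\infty$, and diffeomorphisms are smooth maps of $\mathbb R^D$ onto itself. We write $J_T$ for the Jacobian of $T$, $|A|$ for volume or cardinality, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Positive constants $c,C$ may depend on $p$, $q$ and any given map, and may change between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$.

## 2. Background

### 2.1. Heavy-tailed Distributions

The *tail index* of a real random variable $\mathbf y$ is $\sup\{a\ge 0:\mathbb E|\mathbf y|^a<\infty\}$. The Student density $t_\nu(y)\asymp\langle y\rangle^{-1-\nu}$ has tail index $\nu$. We write $t_\infty$ for the standard Gaussian density.

**Definition 2.1 (Mean-Field Base).** A *mean-field base* has density $q(z)=\prod_{j=1}^Dt_{\nu_j}(z_j)$, with $\nu_j\in(0,\infty]$ not all infinite. Its *index* is $\nu=\min_j\nu_j$, and its *multiplicity* $m$ is the number of $j$ with $\nu_j=\nu$. Throughout,
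$$\theta=\frac{\nu}{1+\nu}.$$

This covers the heavy-tailed bases of Laszkiewicz et al. (2022) and Liang et al. (2022).

### 2.2. Normalizing Flows

A map $T$ *represents* $p$ if $T(\mathbf z)$ has density $p$. Our positive results use a small class of maps and our negative results a large one.

**Definition 2.2 (Lipschitz Flow, Volume-Bounded Map).** A *Lipschitz flow* is a globally Lipschitz diffeomorphism. A continuous map $T:\mathbb R^D\to\mathbb R^D$ is *volume-bounded* if $|T(A)|\le C|A|$ for all compact $A$.

Every Lipschitz map is volume-bounded, whether invertible or not. By Fubini's theorem, so is every continuous affine layer $T_j(z)=\mu_j(z_{<j})+\sigma_j(z_{<j})z_j$ with $0<\sigma_j\le C$, and every spline layer (Durkan et al., 2019) with bounded slopes. The class is closed under composition. It therefore contains mTAF under the assumptions of its tail-preservation guarantee.

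**Known Limitations.** Beyond the tail-preservation results above, Lafon et al. (2023) show that ReLU generators concentrate their extremes on a restricted set of directions. Tam et al. (2026) give lower bounds on the gradients needed to reach heavy-tailed or multimodal targets from log-concave bases. Melbourne and Roberto (2021) observe that a volume-contracting transport forces majorization, and hence inequalities between Rényi entropies. Our obstruction combines their observation with connectedness.

**Known Existence Results.** In one dimension, Lipschitz transport is decided by comparing densities at equal quantiles (Bobkov and Houdré, 1997; Jaini et al., 2020). In higher dimensions, Carlier et al. (2024) and Ammari and Figalli (2026) extend Caffarelli's contraction theorem to polynomial tails. These are sufficient conditions based on convexity. Bailey and Telgarsky (2018) use space-filling curves to approximate distributions from low-dimensional noise. We borrow that idea, but need an exact and invertible transport on an unbounded space.

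## 3. Representing the Joint Distribution

Section 3.1 derives the obstruction and Section 3.2 gives its converse. Section 3.3 turns the result into a rule for choosing the base.

### 3.1. The Necessity of Wide Bottlenecks

**Definition 3.1 (Bottleneck Density, Critical Index).** The *bottleneck density* of $p$ is
$$h(x)=\sup_{\gamma}\ \min_{y\in\gamma}p(y),$$
where $\gamma$ ranges over paths from $0$ to $x$. We say that $p$ satisfies $(B_\nu)$ if
$$\mathbb P\bigl(h(\mathbf x)\le t\bigr)\le C\,t^{\nu/(1+\nu)}\qquad\text{for all }t>0.\tag{$B_\nu$}$$
The *critical index* is $\nu^*=\sup\{\nu>0:(B_\nu)\text{ holds}\}$, with $\sup\emptyset=0$.

In density-based clustering, $h(x)$ is known as the merge height of $0$ and $x$ (Eldridge et al., 2015). We always have $h\le p$, and moving the origin changes $h$ by a bounded factor. By Markov's inequality and integration of tails,
$$\nu^*=\sup\{\nu>0:\mathbb E\,h(\mathbf x)^{-\nu/(1+\nu)}<\infty\}.\tag{1}$$

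**Proposition 3.2 (Bottleneck Obstruction).** If a volume-bounded map represents $p$ from a mean-field base of index $\nu$ and multiplicity $m$, then
$$\mathbb P\bigl(h(\mathbf x)\le t\bigr)\le C\,t^{\theta}\log^{m-1}(1/t)\qquad\text{for }0<t\le\tfrac12 .$$

*Proof.* For a closed ball $A$, we have $\int_Aq\le\int_{T(A)}p\le C|A|\max_{T(A)}p$. Shrinking $A$ to a point gives $p(T(z))\ge c\,q(z)$.

On the segment $[0,z]$ we have $q\ge q(z)$. Its image is thus a path from $T(0)$ to $T(z)$ on which $p\ge c\,q(z)$. Prepending a fixed path from $0$ to $T(0)$ and using that $q$ is bounded, we obtain $h(T(z))\ge c\,q(z)$.

It remains to bound the lower tail of $q(\mathbf z)$. We have $\mathbb P(t_{\nu_j}(\mathbf z_j)\le t)\le Ct^{\theta_j}$, where $\theta_j=\nu_j/(1+\nu_j)$, or $\theta_j=1$ for a Gaussian marginal. Hence $-\log q(\mathbf z)$ is stochastically dominated by a constant plus a sum of independent exponential variables with rates $\theta_j$. The smallest rate is $\theta$ and occurs $m$ times, so this sum exceeds $u$ with probability at most $C(1+u)^{m-1}e^{-\theta u}$. ∎

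### 3.2. Constructing the Flow

This obstruction uses only volume and connectedness. A Lipschitz bijection must also respect distances and topology, but these impose no further condition.

**Theorem 3.3 (Characterization of Representable Targets).** Let $p$ be a smooth positive density with bounded score, and consider a mean-field base of index $\nu$ and multiplicity $m$. If $m=1$, the following are equivalent:

1. A Lipschitz flow represents $p$.
2. A volume-bounded map represents $p$.
3. $p$ satisfies $(B_\nu)$.

For every $m$, we have $3\Rightarrow1\Rightarrow2$, and statement 2 implies $(B_\nu)$ up to the factor $\log^{m-1}(1/t)$.

Only $3\Rightarrow1$ remains to be shown. The proof, given in Appendix A, uses one heavy-tailed coordinate and makes all others Gaussian. The base mass then lies near a line, and we proceed in three steps.

**Step 1: Threading a tube through the target.** We send this line along a curve that makes successive passes through the connected superlevel sets of $p$. Pass $k$ has length $O(M^k)$ and carries mass $O(M^{-\nu k})$, for a large constant $M$. This matches the part of a $t_\nu$ variable between $M^k$ and $M^{k+1}$. Each unit cube receives most of its mass on the first visit. Later passes may have to cross it again, and they do so through geometrically thinner tubes. The curve must avoid itself, leave every compact set, and be unknotted.

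**Step 2: Completing the tube to a bijection.** An unknotted tube extends to a diffeomorphism of $\mathbb R^D$, but the extension has uncontrolled derivatives. We arrange that it is only used very far out in the Gaussian directions and is traversed very slowly. This gives a Lipschitz flow with almost the same density.

**Step 3: Spreading the mass.** The mass is now correct at the scale of unit cubes, but the density is almost zero between the tubes. A rearrangement along lines of an irrational direction makes it comparable to $p$. The method of Moser (1965) then makes it equal to $p$.

Away from the critical index, neither the multiplicity nor boundedness of the score matters. We call $p$ *regular* if it is smooth and $|\nabla\log p(x)|\le C_\delta\langle x\rangle^\delta$ for every $\delta>0$.

**Theorem 3.4 (Sharp Threshold).** Let $p$ be regular, and consider any mean-field base of index $\nu$. If $\nu<\nu^*$, a Lipschitz flow represents $p$. If $\nu>\nu^*$, no volume-bounded map does.

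Thus, except at the threshold, only the heaviest base marginal affects representability. This theorem and the remaining results are proved in Appendix B.

### 3.3. Choosing the Base Distribution

We call $p$ *valley-free* if $h\ge c_\delta\,p^{1+\delta}$ for every $\delta>0$. Densities that decrease along rays from the origin are examples. For valley-free targets, (1) becomes a condition on Rényi entropy:
$$\nu^*=\sup\Bigl\{\nu>0:\int p^{1/(1+\nu)}<\infty\Bigr\}.\tag{2}$$

**Corollary 3.5 (Harmonic Rule).** Let $p$ be regular and valley-free, with marginal tail indices $\alpha_j\in(0,\infty]$. Then
$$\Bigl(\sum_{j=1}^D\frac1{\alpha_j}\Bigr)^{-1}\le\nu^*\le\min_j\alpha_j .$$
In particular, a Lipschitz flow represents $p$ from every mean-field base with $1/\nu>\sum_j1/\alpha_j$.

Independent Student marginals attain the upper bound, and Theorem 4.1 shows that $t$-copulas attain the lower one. Copying the marginal indices selects the upper endpoint. When this exceeds $\nu^*$, the model misses some rare events by a power of their probability.

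**Proposition 3.6 (Underestimation of Rare Events).** Let $p$ be valley-free and $\nu>\nu^*$. There is $\delta>0$ such that, for every volume-bounded $T$, there are sets $A_i$ with $0<\mathbb P(\mathbf x\in A_i)\to0$ and
$$\mathbb P\bigl(T(\mathbf z)\in A_i\bigr)\le\mathbb P(\mathbf x\in A_i)^{1+\delta}.$$

When valleys are present, moments and entropies no longer suffice.

**Example 3.7 (Deep Valleys).** Let $p(x)\propto\sum_{k\ge0}e^{-k-\langle x-k^2e_1\rangle}$. The score is bounded, all moments are finite, and $\int p^a<\infty$ for every $a>0$. However, $p\le Ce^{-2k}$ on the hyperplane $x_1=k^2-k$, while the half-space beyond it has probability at least $ce^{-k}$. Hence $(B_\nu)$ forces $\theta\le1/2$. This target needs a base at least as heavy as the Cauchy distribution.

## 4. Analysis of Copula Models

**Theorem 4.1 (Critical Indices of Copula Models).** Let $\mathbf x$ have marginals $t_{\alpha_j}$, and let $R$ be a positive definite correlation matrix.

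1. If $\mathbf x$ has the Gaussian copula with correlation $R$, and the $\alpha_j\in(0,\infty]$ are not all infinite, then
$$\nu^*=\frac1{\lambda_{\max}(ARA)},\qquad A=\operatorname{diag}\bigl(\alpha_1^{-1/2},\dots,\alpha_D^{-1/2}\bigr).$$
2. If $\mathbf x$ has a $t$-copula with correlation $R$ and any finite number of degrees of freedom, and all $\alpha_j$ are finite, then $\nu^*=(\sum_j1/\alpha_j)^{-1}$.

In both cases $p$ is valley-free and both conclusions of Theorem 3.4 hold.

The Gaussian copula has zero tail dependence coefficients, yet it lowers the critical index. Two marginals of index $\alpha$ with copula correlation $\rho$ already force $\nu^*\le\alpha/(1+|\rho|)$.

The main synthetic experiment of Laszkiewicz et al. (2022) uses a Gaussian copula, heavy marginals of index $2$, and correlation $0.25$ between randomly selected pairs. Its marginals are finite mixtures of Gaussians or of $t_2$ distributions. The increasing rearrangement between such a mixture and its standard component is bi-Lipschitz, since their densities are comparable at equal quantiles. So Theorem 4.1 applies. Whenever a selected pair consists of two heavy marginals, $\nu^*\le1.6$, and no volume-bounded flow with the matched index $2$ represents the target.

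## 5. Limitations and Extensions

**Architectures.** The negative results apply to the architectures of Section 2.2 as they stand. The positive results establish the existence of a Lipschitz diffeomorphism. We do not show that it is a finite composition of autoregressive layers, and we do not track its Lipschitz constant. Its inverse cannot be Lipschitz in general, since the target may have lighter tails than the base.

**Ties at the Threshold.** For $m>1$ and $\nu=\nu^*$, a logarithmic gap remains. The logarithm in Proposition 3.2 cannot be removed, as $p=q$ shows.

**Unbounded Transformations.** Models that create tails through non-Lipschitz marginal maps (Hickling and Prangle, 2025; Pachebat, 2026) are not volume-bounded, so the obstruction does not apply to them.

## 6. Conclusion

A heavy-tailed mean-field base supplies a connected set of limited volume at each density level. We proved that comparing this supply with the bottleneck density of the target decides whether a Lipschitz flow exists. Independence in the base is therefore compatible with very general dependence in the target. Its cost is a heavier base, whose index is determined by the joint distribution and can be well below every marginal tail index.

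## A. Theory and Proofs

In this section $p$ is smooth, $|\nabla\log p|\le K$, and $(B_\nu)$ holds. Values of $p$ at points a bounded distance apart are then comparable. For a smooth function or vector field $f$, put
$$\|f\|_p=\sup_x\frac{|f(x)|+|\nabla f(x)|}{p(x)}.$$

### A.1. Preliminary Results

A ray is *proper* if it eventually leaves every compact set. A smooth embedded proper ray is *unknotted* if a diffeomorphism maps it onto a half-line. We use two topological facts.

- An isotopy of a closed submanifold that moves only a compact part extends to an ambient isotopy, supported in any neighborhood of the region swept out (Hirsch, 1976, Chapter 8).
- Every smooth embedded proper ray in $\mathbb R^2$ is unknotted (Calcut et al., 2010, Theorem 9.11).

The next lemma is also standard.

**Lemma A.1 (Divergence Equation).** Let $A$ be a compact subset of a connected open set $\Omega$. Every smooth $f$ supported in $A$ with $\int f=0$ equals $\operatorname{div}U$ for a smooth $U$ supported in $\Omega$, with $\|U\|_{C^1}\le C_{A,\Omega}\|f\|_{C^1}$.

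*Proof.* If $\Omega$ is a cube, fix smooth compactly supported probability densities $\zeta_j$ on its sides. Put $f_0=f$ and $f_j=\zeta_1(x_1)\cdots\zeta_j(x_j)\int f\,dx_1\cdots dx_j$, so that $f_D=0$. Let $U_j$ be the primitive of $f_{j-1}-f_j$ in $x_j$, starting from $-\infty$.

In general, cover $A$ by finitely many open cubes in $\Omega$ with connected union. Split $f$ by a partition of unity, and transfer the integrals of the pieces along chains of cubes using fixed bumps in the overlaps. This reduces the claim to the first case. ∎

We now discretize $(B_\nu)$. Points of $\mathbb Z^D$ are called *sites*, and the *cell* of a site is the closed unit cube centered at it. Fix $M\ge\max(4^D,e^K)$ and put $\mu_k=M^{-(1+\nu)k}$. For $k\ge0$, let $V_k$ be the nearest-neighbor component of $0$ in
$$\{n\in\mathbb Z^D:p(n)\ge p(0)\mu_{k+1}\}.$$
These sets increase to $\mathbb Z^D$. Put $\kappa(n)=\min\{k:n\in V_k\}$. Since $M\ge e^K$, the set $V_0$ contains the neighbors of $0$, and $\kappa$ differs by at most one at neighboring sites.

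**Lemma A.2 (Discrete Bottleneck Condition).**
$$p(n)\ge c\,\mu_{\kappa(n)},\qquad\sum_{\kappa(n)\ge k}p(n)\le CM^{-\nu k},\qquad|V_k|\le CM^k.\tag{3}$$

*Proof.* The first bound holds by definition. Suppose that $h(x)>e^{K\sqrt D}p(0)\mu_{k+1}$ at some point $x$ of the cell of $n$, and take a path witnessing this. The sites whose cells meet the path form a connected set on which $p\ge p(0)\mu_{k+1}$. Hence $n\in V_k$.

Therefore $h\le C\mu_k$ on the cells of all sites outside $V_k$, and $(B_\nu)$ gives the second bound. The first two bounds give $|\{\kappa=k\}|\le CM^{-\nu k}/\mu_k=CM^k$. Summation gives the third. ∎

### A.2. Constructing the Curve

**Lemma A.3 (Polygonal Ray).** There is a proper simple polygonal ray whose edges are grouped, in order, into finite nonempty *passes* $k=0,1,\dots$. Each edge $e$ of pass $k$ is assigned a site $n(e)\in V_k$ and the *scale* $\varepsilon_e=4^{\kappa(n(e))-k}\le1$, and the following hold.

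- **(P1)** The edge $e$ lies within distance $2$ of $n(e)$ and has length at least $c\varepsilon_e$. In each pass, each site is assigned to at most $C$ edges.
- **(P2)** Consecutive edges have comparable scales and enclose an angle of at least $c$. Any other two edges $e,f$ are at distance at least $c(\varepsilon_e+\varepsilon_f)$.
- **(P3)** For each site $n$, pass $\kappa(n)$ has an edge with site $n$ that lies within distance $1/3$ of $n$.
- **(P4)** Once its corners are rounded, the ray is unknotted.

*Proof for $D\ge3$.*

**A lattice walk.** Choose integers $r_k\to\infty$ with $r_0=0$ and $r_k-r_{k-1}\in\{0,1\}$, such that all sites of $[-r_k,r_k]^D$ belong to $V_{k-1}$ whenever $r_k>0$. Put
$$W_k=\{n\in V_k:\|n\|_\infty\ge r_k\}.$$
This set contains all sites with $\kappa(n)=k$. It is connected, because it contains the connected shell $\{\|n\|_\infty=r_k\}$, and a path in $V_k$ to the origin meets this shell before leaving $W_k$.

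Start at $0$. In pass $k$, first step from $r_{k-1}e_1$ to $r_ke_1$ if $k\ge1$ and these sites differ. Then make a depth-first tour of a spanning tree of $W_k$, returning to $r_ke_1$.

A *visit* belongs to the pass of the step leading to it, and the initial visit belongs to pass $0$. Pass $k$ visits each site of $W_k$ between $1$ and $2D+1$ times. Since $r_k\to\infty$, every site is visited finitely often. Give a visit to $n$ in pass $k$ the scale $4^{\kappa(n)-k}$. Consecutive visits have comparable scales, and the scales at one site sum to at most $C$.

**Separating the strands.** Let $\Gamma\subset\mathbb R^D$ be the union of the lattice edges, and let $u=(1,\dots,1)/\sqrt D$. The map
$$\Gamma\times[0,1/10]\to\mathbb R^D,\qquad(x,t)\mapsto x+tu,$$
is injective. Indeed, since $D\ge3$, any two points of $\Gamma$ have a coordinate in which both are integers, and this coordinate determines $t$. The map is periodic and affine on each rectangle, so it is bi-Lipschitz onto its image. We may therefore check distances and angles in $\Gamma\times[0,1/10]$. We call $t$ the height.

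Above each site, allocate disjoint height intervals to its visits, in chronological order, each of length $c$ times the scale. Represent each visit by the middle third of its interval, traversed upward. Represent each step by the segment from the top of one visit to the bottom of the next, and give it the site of the latter.

Endpoints of nonconsecutive edges above a common site differ in height by at least $c(\varepsilon_e+\varepsilon_f)$. Two steps above the same lattice edge have the same height order at both ends, namely their chronological order. All steps have slope at most $1/10$. These facts give (P2). Properties (P1) and (P3) are immediate.

**Unknotting.** The two traversals of a tree edge in tour $k$ bound a trapezoid above that edge. Remove the tree edges one at a time, always at a leaf other than the root. Heights increase with time above every point of $\Gamma$, so the current polygon meets the corresponding trapezoid in exactly three sides. Slide these across the trapezoid onto the fourth side.

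With corners rounded throughout, this is a smooth isotopy, and it extends to an ambient isotopy supported near the trapezoid. Trapezoids of different tours are disjoint and form a locally finite family. All tours can therefore be removed in disjoint, locally finite neighborhoods. The size of the rounding is immaterial, since changing it is an isotopy in disjoint balls.

Along the remaining ray, $x_1$ increases strictly. The ray is a smooth graph over a half-line, which proves (P4).

*Proof for $D=2$.*

**Nested contours.** Take a spanning tree $\mathcal T$ of $\mathbb Z^2$ whose restriction $\mathcal T_k$ to every $V_k$ is connected. For $r\ge1$, let $S_r$ be a lattice square containing the subtree spanned by the sites of $[-r,r]^2$. Choose nondecreasing integers $r_k\to\infty$, with $r_0=0$, such that all sites of $S_{r_k}$ belong to $V_{k-1}$ whenever $r_k>0$. Put
$$Y_k=\mathcal T_k\cup[-r_k,r_k]^2.$$
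If $r_k=0$, this is a tree. Otherwise it arises from a subset of $S_{r_k}$ by attaching pendant edges, so all its bounded complementary components lie in $S_{r_k}$.

Fix $0<\delta_0<\delta_1<\dots<1/4$. Let $O_k$ be the outer boundary of the $\ell_\infty$-neighborhood of $Y_k$ of radius $\delta_k$. The $O_k$ are disjoint nested simple closed curves that tend to infinity. The region enclosed by $O_k$ meets only cells of $V_k$. The curve $O_k$ meets each cell in at most four arcs. It meets the cell of every site with $\kappa(n)=k$, since such a site borders only the unbounded component of the complement of $Y_k$.

**A spiral.** Pass $0$ starts where $O_0$ crosses a side of a cell and goes almost once around $O_0$. Pass $k\ge1$ crosses the annulus between $O_{k-1}$ and $O_k$ and then goes almost once around $O_k$. The omitted pieces are short and lie within one cell.

The two contours cut each cell into at most nine regions. We choose the crossing arc to use each region at most once, to be transverse to the sides of the cells, and to avoid their corners. The result is a proper simple ray.

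A *visit* is now a maximal subarc in one cell, and it belongs to the pass in which it starts. Pass $k$ visits only cells of $V_k$, each at most $C$ times, and visits every cell with $\kappa(n)=k$. Define scales as before.

**Straightening.** Give each crossing of a side the weight $w=\sqrt\varepsilon$, where $\varepsilon$ is the scale of the visit it begins. The weights on one side sum to at most $C$. We can therefore move the crossings into the middle third of their side, preserving their order, so that any two are at distance at least $c(w+w')$.

Draw the circle of radius $1/3$ around every site. Replace each crossing by the segment through it that is perpendicular to the side and joins the two adjacent circles. Replace each visit by the chord joining the ends of its two segments. A segment receives the site and pass of the chord that follows it.

The original visits to a cell were disjoint, so their endpoints do not interlace, and the chords are disjoint. Consecutive edges enclose an angle of at least $\pi/3$. A point of the circle at distances $a,b$ from the ends of a chord is at distance $3ab/2$ from its line. The distance between disjoint planar segments is attained at an endpoint of one of them. Hence nonconsecutive edges are at distance at least
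$$c(w+w')^2\ge c(\varepsilon_e+\varepsilon_f).$$
This gives (P1)–(P3), and (P4) is automatic in the plane. ∎

### A.3. Placing Mass in a Tube

Write points as $(s,v)\in\mathbb R\times\mathbb R^{D-1}$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^{D-1}$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{D-1}$, and put $b(w)=w/\langle w\rangle$. Then
$$\|J_b(w)\|\le\langle w\rangle^{-1},\qquad\det J_b(w)=\langle w\rangle^{-D-1}.$$
The image $\beta$ of $\varphi$ under $b$ is positive inside $\mathbb B$ and extends smoothly by zero.

**Lemma A.4 (Tube).** There are a diffeomorphism $G$, with $J_G$ bounded on $\mathbb R\times\mathbb B$, and a smooth positive probability density $\lambda$ on $\mathbb R$ with
$$\min\Bigl\{\int_{-\infty}^s\lambda,\ \int_s^\infty\lambda\Bigr\}\le C\lambda(s)^\theta,\tag{4}$$
such that the image $f$ of $\lambda\otimes\beta$ under $G$ has the following properties.

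- **(R1)** $f$ is smooth and $\|f\|_p<\infty$.
- **(R2)** $f\ge cp$ on the ball of radius $c$ around every site.
- **(R3)** $p-f=\operatorname{div}U$ for a smooth $U$ with $\|U\|_p<\infty$.

*Proof.* **The tube.** Round each corner of the polygon within a ball of radius $c\varepsilon_e$, using rescaled model arcs that depend smoothly on the angle. Next, move the midpoint of the edge in (P3) to $n$ by a diffeomorphism supported in the ball of radius $2/5$ around $n$. These diffeomorphisms and their inverses can be chosen with uniformly bounded derivatives up to order three.

By (P1) and (P2), we obtain an unknotted unit-speed ray $\gamma$ and a smooth function $\varepsilon(s)$, comparable to $\varepsilon_e$ along $e$, such that
$$|\varepsilon'|+\varepsilon|\gamma''|+\varepsilon^2|\gamma'''|\le C,\qquad|\gamma(s)-\gamma(s')|\ge c\min\{|s-s'|,\ \varepsilon(s)+\varepsilon(s')\}.\tag{5}$$
By (3) and (P1), pass $k$ has length at most $CM^k$. For each $n$, there is a parameter $s_n$ with $\gamma(s_n)=n$. The intervals $[s_n-c,s_n+c]$ are disjoint, lie in pass $\kappa(n)$, and have $\varepsilon\asymp1$. We parameterize $\gamma$ on $[-2s_*,\infty)$, with $s_*>0$ so small that these intervals lie in $(0,\infty)$.

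Let $N(s)$ be an orthonormal frame of the normal space solving $N'=-\gamma'\gamma''^\top N$. For a small constant $c_1$, put
$$E(s,v)=\gamma(s)+c_1\varepsilon(s)N(s)v,\qquad|v|\le2.$$
In the frame $(\gamma',N)$, the Jacobian is block triangular. This gives
$$\|J_E\|\le C,\qquad\|J_E^{-1}\|\le C/\varepsilon,\qquad|\det J_E|=(c_1\varepsilon)^{D-1}(1-c_1\varepsilon\,\gamma''\!\cdot Nv).\tag{6}$$

Suppose that $E(s,v)=E(s',v')=x$. Then (5) gives $|s-s'|\le Cc_1\varepsilon(s)$. For small $c_1$, the function $|\gamma(\cdot)-x|^2$ is strictly convex between $s$ and $s'$. It is critical at both points, so $s=s'$ and $v=v'$. Thus $E$ is a proper embedding.

**Extension.** By (P4), there is a diffeomorphism $G_0$ with $G_0(s,0)=\gamma(s)$. Write $G_0^{-1}\circ E=(E^\parallel,E^\perp)$. The embeddings
$$E_t(s,v)=\bigl(E^\parallel(s,tv),\ E^\perp(s,tv)/t\bigr),\qquad0<t\le1,$$
fix the half-axis. They extend smoothly to $t=0$, where $E_0(s,v)=(s,L(s)v)$ with $L(s)$ invertible. Extend $L$ to $\mathbb R$, so that $E_0$ is a diffeomorphism.

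The velocity field of this isotopy vanishes on the half-axis. We can therefore cut it off to a bounded, globally defined field without changing it near $[-s_*,\infty)\times\{0\}$. If $\Phi$ is its time-one map, then $G_1=G_0\circ\Phi\circ E_0$ agrees with $E$ on a neighborhood $\mathcal U$ of that half-line.

Choose a diffeomorphism $\Xi$ that preserves $s$, is supported in $[-s_*,\infty)\times\frac32\mathbb B$, and shrinks $[0,\infty)\times\mathbb B$ into $\mathcal U$. Since $E$ is proper, $E\circ\Xi^{-1}\circ E^{-1}$ extends by the identity to a diffeomorphism. Hence
$$G=(E\circ\Xi^{-1}\circ E^{-1})\circ G_1\circ\Xi$$
is a diffeomorphism that equals $E$ on $[0,\infty)\times\mathbb B$.

To bound $J_G$ for $s<0$, first precompose with $(s,v)\mapsto(s,\rho(s)v)$, where $\rho>0$ tends to zero fast enough as $s\to-\infty$. This bounds $\partial_vG$. Then precompose with a sufficiently slow reparameterization of $s$, which bounds $\partial_sG$. Both changes are taken to be the identity for $s\ge0$.

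**Background mass.** For a smooth $g\ge0$ on $\mathbb R$, let $[g]$ be the image of $g\otimes\beta$ under $G$. By (5) and (6), at a point $G(s,v)$ with $s\ge0$,
$$[g]+|\nabla[g]|\le C\varepsilon(s)^{-D}\bigl(g(s)+\varepsilon(s)|g'(s)|\bigr).\tag{7}$$
On $[0,\infty)$, choose a smooth $\lambda_0$ with $\lambda_0\asymp\mu_k$ along pass $k$ and $\varepsilon|\lambda_0'|\le C\lambda_0$. Along an edge of pass $k$ with site $n$, the right side of (7) for $g=\lambda_0$ is at most
$$C\,4^{D(k-\kappa(n))}\mu_k\le C\mu_{\kappa(n)}\le Cp(n).$$
Here we used $M\ge4^D$ and (3).

For $s\le-1$, put $\lambda_0(s)=e^sg_0(s)$. We take $g_0$ smooth, positive and increasing, with $g_0+g_0'$ so small that $[\lambda_0]+|\nabla[\lambda_0]|\le p$ there. Interpolate smoothly and positively on $[-1,0]$. After multiplying $\lambda_0$ by a small constant, $\|[\lambda_0]\|_p\le1/2$.

**Deposits.** Let $\psi_n=\psi(\cdot-n)\ge0$ be a smooth partition of unity with $\psi$ compactly supported. Let $\zeta$ be a smooth probability density supported in $[-c,c]$ with $\zeta(0)>0$. Define
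$$\pi_n=\int\psi_n\,(p-[\lambda_0])\asymp p(n),\qquad\zeta_n=\zeta(\cdot-s_n),\qquad\lambda=\lambda_0+\sum_n\pi_n\zeta_n.$$
Then $\int\lambda=1$. By (6) and (7), the densities $[\zeta_n]$ are bounded in $C^1$, are supported within distance $C$ of $n$, and satisfy $[\zeta_n](n)\ge c$. Thus $f=[\lambda]$ satisfies (R1) and (R2). Moreover,
$$p-f=\sum_n\bigl(\psi_n(p-[\lambda_0])-\pi_n[\zeta_n]\bigr).$$
The $n$th term has integral zero, support within distance $C$ of $n$, and $C^1$ norm at most $Cp(n)$. Applying Lemma A.1 on translates of one cube gives (R3).

Finally, for $s\ge0$ in pass $k$, (3) gives
$$\int_s^\infty\lambda\le C\sum_{l\ge k}M^l\mu_l+C\sum_{\kappa(n)\ge k}p(n)\le CM^{-\nu k}=C\mu_k^\theta\le C\lambda(s)^\theta.$$
For $s\le-1$, we have $\int_{-\infty}^s\lambda\le\lambda(s)\le C\lambda(s)^\theta$. Compactness handles $[-1,0]$, which proves (4). ∎

### A.4. Completing the Tube to a Bijection

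The map $T_0(s,w)=G(s,b(w))$ is Lipschitz and carries $\lambda\otimes\varphi$ to $f_0:=f$, but it is not surjective.

**Lemma A.5 (Completion).** For every continuous $\delta:\mathbb R^D\to(0,\infty)$, there is a Lipschitz flow $T_1$ that carries $\lambda\otimes\varphi$ to a density $f_1$ with
$$|f_1-f_0|+|\nabla(f_1-f_0)|\le\delta .$$

*Proof.* **Opening the tube.** Let $a:\mathbb R\to[1,\infty)$ be smooth, nondecreasing and unbounded, with $a=1$ on $(-\infty,1]$. For $v\in\mathbb B$ and $r\ge0$, put
$$F(y,v,r)=G\bigl(y,\ a(r/\langle y\rangle)\,v\bigr).$$
When $r\le\langle y\rangle$, we have $F=G(y,v)$ and $|\partial_yF|\le C$. Elsewhere we slow down $y$.

Choose a smooth $A(y,r)\ge0$ that is even in $y$, vanishes for $r\le\langle y\rangle/2$, and is at least $\max_{v\in\mathbb B}|\partial_yF|$ for $r\ge\langle y\rangle$. Put $I(r)=\int_0^\infty A(y,r)\,dy$. Let $\xi$ be smooth and odd, with $0\le\xi'\le1$ and $\xi=1$ on $[2,\infty)$. Define
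$$\Sigma(y,r)=y+\int_0^yA(u,r)\,du-I(r)\,\xi\Bigl(\frac{y}{1+2I(r)}\Bigr).$$
Then $\partial_y\Sigma\ge\frac12+A$. Also $\Sigma(y,r)=y$ if $r\le\frac12$ or $|y|\ge2r+2+4I(r)$.

Let $Y(\cdot,r)$ be the inverse of $\Sigma(\cdot,r)$, and put $H(s,v,r)=F(Y(s,r),v,r)$. Then $|\partial_sH|\le C$ everywhere, and $H(s,v,r)=G(s,v)$ unless $(s,r)$ belongs to the closed set
$$\mathcal A=\{(s,r):r\ge\tfrac12,\ |s|\le2r+2+4I(r)\}.$$

**The map.** Let $\rho:[0,\infty)\to[0,\infty)$ be smooth, nondecreasing and unbounded, with $|\rho'|,|\rho''|\le1$ and $\rho=0$ on $[0,u_0]$. Put
$$T_1(s,w)=H\bigl(s,\ b(w),\ \rho(|w|)\bigr).$$
This map results from applying three diffeomorphisms in turn:
$$(s,w)\mapsto\bigl(Y(s,\rho(|w|)),w\bigr),\qquad(y,w)\mapsto\bigl(y,\ a(\rho(|w|)/\langle y\rangle)\,b(w)\bigr),\qquad G.$$
The second is radial in $w$, with an unbounded increasing profile, and has Jacobian determinant at least $\langle w\rangle^{-D-1}$.

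Call $(s,w)$ *active* if $(s,\rho(|w|))\in\mathcal A$. On the open set of inactive points, $T_1=T_0$.

**Choosing $\rho$.** For each $r$, the set of $(s,v,r')$ with $(s,r')\in\mathcal A$, $r'\le r$ and $v\in\mathbb B$ is compact. So there is a nondecreasing $\Lambda(r)\ge1$, independent of $\rho$, that bounds the following quantities on this set:

- $\lambda(s)$, $|\lambda'(s)|$, and the first two derivatives of $H(s,v,r')$ and $G(s,v)$;
- the reciprocals of $\partial_sY$, and of $|\det J_G|$ at $(s,v)$ and at $G^{-1}(H(s,v,r'))$;
- the reciprocals of $\delta$ at $G(s,v)$ and at $H(s,v,r')$.

Let $\rho$ climb from $j$ to $j+1$ only after its argument exceeds $\Lambda(j+1)$, and with slope at most $1/\Lambda(j+1)$. At an active point, $\Lambda=\Lambda(\rho(|w|))$ then satisfies $\Lambda\le|w|$ and $\Lambda\rho'(|w|)\le1$. Consequently,
$$\|\partial_wT_1\|\le\Lambda\bigl(\langle w\rangle^{-1}+\rho'(|w|)\bigr)\le2 .$$
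Together with the bounds on $\partial_sH$ and $J_{T_0}$, this shows that $T_1$ is Lipschitz.

**Comparing densities.** At an active point $z=(s,w)$, the first two derivatives and the reciprocal Jacobian determinants of $T_0$ and $T_1$ are at most $C\langle w\rangle^C$, with $C$ independent of $\rho$. Differentiating $f_i(T_i(z))=\lambda(s)\varphi(w)/|\det J_{T_i}(z)|$ gives
$$(f_i+|\nabla f_i|)(T_i(z))\le C\langle w\rangle^Ce^{-|w|^2/2}\,\delta(T_i(z)),\qquad i=0,1.$$
Active points have $|w|\ge u_0$. For large $u_0$, the right side is therefore at most $\delta(T_i(z))/2$.

On the common open image of the inactive points, $f_0=f_1$. Any other point is the image of an active point under $T_1$. It is also either the image of an active point under $T_0$, or lies outside the range of $T_0$, where $f_0$ and $\nabla f_0$ vanish. The claim follows in every case. ∎

### A.5. Spreading the Mass

**Lemma A.6 (Redistribution).** If a positive probability density $f$ satisfies (R1)–(R3), then a Lipschitz flow carries $f$ to $p$.

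*Proof.* Let $\omega$ be a unit vector with rationally independent coordinates. By Kronecker's theorem and compactness of the torus, there is $\ell$ such that every segment of length $\ell$ in direction $\omega$ comes within $c/2$ of a site, with $c\le1$ as in (R2). Let $\chi$ be a smooth probability density, positive on $[-\ell-1,\ell+1]$ and supported in $[-\ell-2,\ell+2]$. Define
$$\bar f(x)=\int\chi(t)f(x-t\omega)\,dt,\qquad g(x)=\int\chi(t)\int_0^tf(x-u\omega)\,du\,dt .$$
Then $\partial_\omega g=f-\bar f$. By (R1), $\|\bar f\|_p$ and $\|g\|_p$ are finite. By (R2), $\bar f\ge cp$ everywhere.

Define $\tau(x)$ by
$$\int_0^{\tau(x)}\bar f(x+u\omega)\,du=g(x).\tag{8}$$
With $F_x(u)=\int_0^uf(x+u'\omega)\,du'$, this equation reads $\int\chi(t)F_x(\tau-t)\,dt=0$. Since $F_x$ is strictly increasing and $F_x(0)=0$, there is a unique solution, and $|\tau|\le\ell+2$. It is smooth by the implicit function theorem.

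Differentiating (8) gives
$$\bar f(x+\tau\omega)\,\nabla\tau=\nabla g(x)-\int_0^\tau\nabla\bar f(x+u\omega)\,du,$$
so $\nabla\tau$ is bounded. The component of this identity along $\omega$ is
$$(1+\partial_\omega\tau)\,\bar f(x+\tau\omega)=f(x)>0 .$$
Thus $x\mapsto x+\tau(x)\omega$ maps each line of direction $\omega$ increasingly onto itself. It is a Lipschitz flow carrying $f$ to $\bar f$.

We finish with the method of Moser (1965). By (R3), $p-\bar f=\operatorname{div}(U+g\omega)$. The densities $p_t=(1-t)\bar f+tp$, $0\le t\le1$, therefore solve the continuity equation with velocity
$$-\frac{U+g\omega}{p_t}.$$
Since $p_t\ge cp$, this field is smooth and bounded, with bounded spatial derivative. Its time-one map is a Lipschitz flow carrying $\bar f$ to $p$. ∎

### A.6. Proof of the Main Result

*Proof of Theorem 3.3.* Assume $(B_\nu)$ and, after a permutation, $\nu_1=\nu$. Take $\lambda$ and $f_0$ from Lemma A.4.

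The derivative of an increasing rearrangement is the ratio of the two densities at equal quantiles. The distribution function $F_\nu$ of $t_\nu$ satisfies $\min(F_\nu,1-F_\nu)\asymp t_\nu^\theta$. By (4), the rearrangement from $t_\nu$ to $\lambda$ is therefore Lipschitz. The rearrangements from $t_{\nu_j}$ to $t_\infty$ are Lipschitz as well, because Gaussian tail probabilities are at most $Ct_\infty$. So a coordinatewise Lipschitz flow carries $q$ to $\lambda\otimes\varphi$.

Next apply Lemma A.5. If $\delta\le c'p$ with $c'$ small, the positive density $f_1$ inherits (R1) and (R2).

For (R3), put $d=f_1-f_0$, so that $\int d=0$. Take a smooth partition of unity $(\phi_j)_{j\ge0}$, with $\phi_j\ge0$ supported in $\{j-1<|x|<j+1\}$. Set
$$\eta_j=\frac{\phi_j}{\int\phi_j}\int d\sum_{i>j}\phi_i,\qquad\eta_{-1}=0,\qquad d_j=\phi_jd+\eta_j-\eta_{j-1}.$$
Then $d=\sum_jd_j$ and $\int d_j=0$. Each $d_j$ is supported in a fixed compact subset of the connected open set $\{j-3<|x|<j+2\}$.

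By choosing $\delta$ small enough, we can make the norms $\|d_j\|_{C^1}$ smaller than any prescribed positive sequence. Lemma A.1 then gives $d_j=\operatorname{div}U_j$ with $\|U_j\|_p\le2^{-j}$. The sum $\sum_jU_j$ is locally finite, hence smooth, so $f_1$ satisfies (R3).

Lemma A.6 now carries $f_1$ to $p$. The composition of the three Lipschitz flows represents $p$. ∎

## B. Proofs of the Consequences

### B.1. Proof of Theorem 3.4

If a volume-bounded map represents $p$, Proposition 3.2 gives $(B_{\nu'})$ for every $\nu'<\nu$. Hence $\nu\le\nu^*$.

Conversely, let $\nu<\nu'<\nu^*$. For $0<\delta\le1/2$, the map $\Psi(y)=y\langle y\rangle^{-\delta}$ is a Lipschitz flow with
$$\|J_\Psi(y)\|\le\langle y\rangle^{-\delta},\qquad\det J_\Psi(y)\ge c\langle\Psi(y)\rangle^{-2D\delta},\qquad|\nabla\log\det J_\Psi|\le C.$$
Since $p$ is regular, the density $\tilde p=(p\circ\Psi)\det J_\Psi$ of $\Psi^{-1}(\mathbf x)$ has bounded score.

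Consider a path from $0$ on which $p\ge t$, and suppose that it reaches radius $r\ge1$. It contains $\lfloor r\rfloor$ points of norm at most $r$ at mutual distance at least one. By regularity, $p\ge ct$ on the ball of radius $\frac12r^{-1/(2D)}$ around each of them. Hence $1\ge ct\sqrt r$, and the path stays within radius $Ct^{-2}$.

Pulling paths back by $\Psi$, we find that the bottleneck density of $\tilde p$ satisfies
$$\tilde h(y)\ge c\,h(\Psi(y))^{1+4D\delta}.$$
For small $\delta$, condition $(B_{\nu'})$ for $p$ thus implies $(B_\nu)$ for $\tilde p$. Apply Theorem 3.3 to $\tilde p$ and compose with $\Psi$. ∎

### B.2. Proof of Corollary 3.5

Let $\nu<\nu'<(\sum_j1/\alpha_j)^{-1}$ and $W(x)=\prod_j\langle x_j\rangle$. Choose $a_j>\nu'/\alpha_j$ with $\sum_ja_j=1$. Two applications of Hölder's inequality give
$$\mathbb E\,W(\mathbf x)^{\nu'}\le\prod_j\bigl(\mathbb E\langle\mathbf x_j\rangle^{\nu'/a_j}\bigr)^{a_j}<\infty,$$
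$$\int p^{1/(1+\nu)}\le\bigl(\mathbb E\,W(\mathbf x)^{\nu'}\bigr)^{1/(1+\nu)}\Bigl(\int W^{-\nu'/\nu}\Bigr)^{\nu/(1+\nu)}<\infty.$$
By (2), this proves the lower bound.

For $\nu<\nu^*$, Theorem 3.4 makes $\mathbf x$ a Lipschitz image of a base of index $\nu$. All its moments of order below $\nu$ are then finite, which proves the upper bound. ∎

### B.3. Proof of Proposition 3.6

Choose $\nu^*/(1+\nu^*)<\theta_1<\theta_2<\theta$. By (2), there are $t_i\to0$ with $\mathbb P(p(\mathbf x)\le t_i)\ge t_i^{\theta_1}$.

Since $\int q^{1-\theta_2}<\infty$, the compact sets $K_i=\{q\ge t_i\}$ satisfy $t_i|K_i|\le Ct_i^{\theta_2}$ and $\mathbb P(\mathbf z\notin K_i)\le Ct_i^{\theta_2}$. For $A_i=\{p\le t_i\}\setminus T(K_i)$, we obtain
$$\mathbb P(\mathbf x\in A_i)\ge t_i^{\theta_1}-Ct_i^{\theta_2},\qquad\mathbb P(T(\mathbf z)\in A_i)\le Ct_i^{\theta_2}.$$
Also $\mathbb P(\mathbf x\in A_i)\to0$, since $p>0$. After discarding finitely many $i$, the claim holds for any $0<\delta<\theta_2/\theta_1-1$. ∎

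### B.4. Proof of Theorem 4.1

Let $y_j(x_j)$ be the increasing maps that turn $\mathbf x$ into the underlying Gaussian or Student vector $\mathbf y$.

**Gaussian copula.** For finite $\alpha_j$, Mills' ratio gives
$$\langle x_j\rangle^{-\alpha_j}\asymp\frac{e^{-y_j^2/2}}{\langle y_j\rangle},\qquad y_j'\asymp\frac1{\langle x_j\rangle\langle y_j\rangle}.$$
For $\alpha_j=\infty$, we have $y_j'=1$. Hence
$$\log p(x)=-\tfrac12\,y^\top(R^{-1}+A^2)\,y+O(\log(2+|y|)).$$
Following the segment from $0$ to $y$ shows that $\log h$ has the same expansion. In particular, $p$ is valley-free. Moreover,
$$\mathbb E\,h(\mathbf x)^{-\theta}=\int\exp\Bigl(-\frac{y^\top(R^{-1}-\nu A^2)\,y}{2(1+\nu)}+O(\log(2+|y|))\Bigr)dy .$$
This is finite if $\nu\lambda_{\max}(ARA)<1$ and infinite if $\nu\lambda_{\max}(ARA)>1$. By (1), this proves the formula. The negative conclusion follows from Proposition 3.2, which needs no regularity.

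If all $\alpha_j$ are finite, then
$$\partial_j\log p=-\bigl((R^{-1}-I)y\bigr)_j\,y_j'+(\log t_{\alpha_j})'(x_j)=O\bigl(\sqrt{\log(2+|x|)}\bigr).$$
So $p$ is regular and Theorem 3.4 applies.

Otherwise, given $\nu<\nu^*$, replace the infinite $\alpha_j$ by finite values so large that the critical index still exceeds $\nu$. Represent this modified target by a Lipschitz flow. Then apply the Lipschitz rearrangements that make those marginals Gaussian, which leave the copula unchanged.

**$t$-copula.** Let the copula have $\eta$ degrees of freedom. Then $\langle y_j\rangle^\eta\asymp\langle x_j\rangle^{\alpha_j}$ and $y_j'\asymp\langle y_j\rangle/\langle x_j\rangle$. Student densities have score $O(1/\langle y\rangle)$, so the chain rule gives $\partial_j\log p=O(1/\langle x_j\rangle)$. Thus Theorem 3.4 applies.

With $u_j=\log\max(1,|y_j|)$,
$$-\log p(x)=(\eta+D)\max_ju_j-\sum_j\Bigl(1-\frac\eta{\alpha_j}\Bigr)u_j+O(1).$$
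The main term is nonnegative and homogeneous of degree one in $u$. Shrinking $u$ to $0$, and then moving within $[-1,1]^D$ to $y=0$, shows that $h\ge cp$. Corollary 3.5 now gives $\nu^*\ge(\sum_j1/\alpha_j)^{-1}$.

For the reverse inequality, consider the event $\mathbf y\in[r,2r]^D$ for large $r$. It has probability $\asymp r^{-\eta}$, and on it $h\le p\asymp r^{-\eta(1+\sum_j1/\alpha_j)}$. Hence $(B_\nu)$ forces $\theta(1+\sum_j1/\alpha_j)\le1$, which is equivalent to $\nu\le(\sum_j1/\alpha_j)^{-1}$. ∎
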